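# The Price of Depth in Graph Convolutional Networks: Compression and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Known generalization bounds for deep graph convolutional networks (GCNs) grow with depth. However, they are only upper bounds, and most of their growth comes from a product of norms that normalization removes. This paper determines what depth costs once that product is bounded. For $K$-layer GCNs of unrestricted width, the worst-case number $m^*$ of labels needed for generalization gap $\varepsilon$ satisfies

$$\log m^*\asymp \log(1/\varepsilon)+K^{1/p}\log^{1-1/p}(1/\varepsilon)$$

for all $\varepsilon\le\varepsilon_0K^{-3}$, where $p=3$ for ELU and $p=4$ for tanh. For ELU at small fixed accuracy, $m^*=\exp(K^{1/3+o(1)})$. The upper bounds do not depend on width, feature dimension, graph size or training time. The lower bounds hold for every learning algorithm. We also find the corresponding law without message passing, which has a different exponent, and show that initial residual connections remove the dependence on depth.

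## 1. Introduction

Graph convolutional networks [2] alternate a graph filter with a trainable nonlinear map. Their test performance often deteriorates as layers are added, and one would like to know how much of this is a statistical cost of depth itself.

Yang, Li, Feng and Zhuang [1] studied this question for GCNs with smooth activations, such as ELU and tanh, and weights of spectral norm at most $B$. Extending Verma and Zhang [3], they bounded the generalization gap of stochastic gradient descent (SGD) through uniform stability. Their bound is exponential in the number of iterations and involves the Frobenius norm of the whole feature matrix. Depth enters mainly through $(B\alpha_\sigma C_g)^K$, where $\alpha_\sigma$ is the Lipschitz constant of the activation and $C_g$ is the norm of the filter. They infer that depth and width can both enlarge the gap.

An upper bound cannot establish such a conclusion. Moreover, the factor $(B\alpha_\sigma C_g)^K$ measures the scale of the output and is present even for linear networks. The basic question therefore remains: **if the product of norms stays bounded, how many labels does depth cost?**

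The answer is a stretched exponential in the depth. Our contributions are the following.

- We prove a generalization bound that is subexponential in depth and free of width, feature dimension, graph size and training time. It rests on a compression theorem: all but a few neurons in each layer can be made linear.
- We prove matching lower bounds, with depth exponent $1/3$ for ELU and $1/4$ for tanh. They hold with $B=\alpha_\sigma=C_g=1$.
- We show that message passing changes the law, and that GCNII [4] has a sample complexity bounded uniformly in depth.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 gives two implications, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Work

**Algorithmic Stability.** The method of Hardt, Recht and Singer [5] was applied to single-layer GCNs in [3] and to deep GCNs in [1, 6]. These bounds deteriorate as training proceeds. The closest work is [1], whose architecture and weight constraint we adopt.

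**Rademacher Complexity.** Bounds for node classification use stronger norms of the weights [7] or the number of parameters [8]. The nonlinear bound of [9] needs only spectral norms, but for unit-norm features it need not vanish as the sample grows.

For ordinary deep networks, the bounds of [10–13] require Frobenius or $(2,1)$ norms. Vardi, Shamir and Srebro [14] discovered that spectral norms alone can suffice for smooth activations, although they fail for ReLU. They treat one hidden layer with analytic activations, and deeper networks with power activations. These works do not determine the dependence on depth for ELU or tanh.

**Other Methodologies.** Deriving generalization from compression is a standard strategy [15], and other width-independent compression theorems appear in [16, 17]. Our one-layer estimate adapts two ideas from heat kernel theory: the exponential weights of Davies [18] and the complex-analytic argument of Coulhon and Sikora [19]. Our lower bounds use the fact that slowly rotating projections turn a vector with little loss, which is familiar from the quantum Zeno effect [20].

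## 3. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for the standard basis vectors, and $|g|$ for the entrywise absolute value of a matrix $g$.

### 3.1 Deep Graph Convolutional Networks

Fix a graph with node set $\mathcal V$, a filter $g\in\mathbb R^{\mathcal V\times\mathcal V}$, and a feature matrix $\mathbf X^{(0)}$ with rows $\mathbf x_u$. A GCN of depth $K$ computes

$$\mathbf X^{(k)}=\sigma\big(g\,\mathbf X^{(k-1)}\mathbf W^{(k)}\big),\qquad k=1,\dots,K. \tag{1}$$

The last layer has width one, and its entry at node $u$ is the output $f(u)$. Our $K$ counts the output layer, so it equals $K+1$ in the notation of [1].

The *standard filter* [2] has entries $(\mathbf A+\mathbf I)_{uv}/(\tilde d_u\tilde d_v)^{1/2}$, where $\mathbf A$ is the adjacency matrix and $\tilde d_u$ is one plus the degree of $u$. Its spectral norm is one.

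### 3.2 Sample Complexity

As in [1, 3], the training pairs $(v_i,y_i)$, $1\le i\le m$, are drawn independently from a distribution $\mathcal D$ on $\mathcal V\times\mathbb R$. For a loss $\ell$, put

$$R(f)=\mathbb E_{\mathcal D}\,\ell(f(v),y),\qquad R_{emp}(f)=\frac1m\sum_{i=1}^m\ell(f(v_i),y_i).$$

Let $\mathcal F_K$ consist of all networks (1), of all widths, with $\|\mathbf W^{(k)}\|\le B$ for every $k$. Define

$$\mathrm{Gap}(K,m)=\sup\ \mathbb E\sup_{f\in\mathcal F_K}\big(R(f)-R_{emp}(f)\big).$$

The outer supremum is over all graphs, filters, features, bounds $B$, losses and distributions that satisfy the assumptions below for a given activation $\sigma$ and constant $b$. Let $m^*(K,\varepsilon)$ be the least $m$ with $\mathrm{Gap}(K,m)\le\varepsilon$.

## 4. Main Results

### 4.1 Assumptions

**Assumption 1.** The activation satisfies $\sigma(0)=0$ and $0\le\sigma'\le\sigma'(0)=1$, and $\sigma'$ is $\nu$-Lipschitz.

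Compared with [1], we absorb $\alpha_\sigma$ into the weights and require $\sigma$ to be monotone and steepest at zero. Both ELU and tanh qualify with $\nu=1$. Here ELU is $t$ for $t\ge0$ and $e^t-1$ for $t<0$.

**Assumption 2.** The loss takes values in $[0,1]$ and is 1-Lipschitz in its first argument.

**Assumption 3.** For a constant $b\ge1$, there are vectors $\phi_0,\dots,\phi_K\in(0,b]^{\mathcal V}$ such that $\phi_0(u)\ge\|\mathbf x_u\|$ and $\phi_k\ge B|g|\phi_{k-1}$ entrywise.

Assumption 3 says that the product of norms is bounded at each node. For example, let $\|\mathbf x_u\|\le1$ and $B\le1+t/K$ with $t\ge0$. A row-stochastic filter allows $b=e^t$. The standard filter allows $b=e^t(\tilde d_{\max}/\tilde d_{\min})^{1/2}$, by taking $\phi_k(u)=B^k(\tilde d_u/\tilde d_{\min})^{1/2}$.

The depth exponent depends on how much squared norm a neuron must destroy in order to change its slope.

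**Definition 1.** Let $p\in\{3,4\}$ and $r=p/(p-2)$. The activation has *type $p$* with constant $\kappa>0$ if

$$(1-\sigma'(t))^r\le\kappa\,(t^2-\sigma(t)^2)\qquad\text{for all }t. \tag{2}$$

**Lemma 1.** Every activation satisfying Assumption 1 has type 3 with $\kappa=2\nu^2$. The function tanh has type 4 with $\kappa=3/2$.

Throughout, $C_1=1+4(\kappa b^2)^{2/r}$. Other constants, including those in $\asymp$, depend only on $\sigma$ and $b$ unless indicated.

### 4.2 Generalization Gap

**Theorem 1 (Depth law).** Let $\sigma$ be ELU with $p=3$, or tanh with $p=4$. There is $\varepsilon_0>0$ such that, for all $K\ge1$ and $0<\varepsilon\le\varepsilon_0K^{-3}$,

$$\log m^*(K,\varepsilon)\asymp\log\frac1\varepsilon+K^{1/p}\Big(\log\frac1\varepsilon\Big)^{1-1/p}. \tag{3}$$

For ELU, every fixed $\varepsilon<1/80$ and all large $K$,

$$cK^{1/3}\le\log m^*(K,\varepsilon)\le C_\varepsilon K^{1/3}(\log K)^{2/3}. \tag{4}$$

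The upper bounds come from the following explicit estimate.

**Theorem 2 (Generalization gap).** Under Assumptions 1–3, let $\sigma$ have type $p$. For every $\lambda\in(0,1]$,

$$\mathrm{Gap}(K,m)\le 50\,b(1+\nu b)\,K^{3/2}\exp(C_1\lambda^pK)\,m^{-\lambda/16}. \tag{5}$$

With probability at least $1-\delta$, the gap of every $f\in\mathcal F_K$ is at most the right side of (5) plus $\sqrt{\log(1/\delta)/(2m)}$.

**Remarks.**

- **Training time.** Theorem 2 applies to SGD, Adam or any other method, after any number of iterations. Only the final weights must obey the norm bound.
- **The role of depth.** By (4), no bound of the form $\mathrm{poly}(K)\,m^{-c}$ holds for all widths, even when every layer is nonexpansive. On the other hand, exponentially many labels in $K$ are not needed at fixed accuracy.
- **The role of width.** At a fixed spectral bound the effect of width saturates, since (5) holds for all widths at once.
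- **The role of the activation.** The assumptions of [1] treat ELU and tanh alike, yet their depth exponents differ. By Lemma 1, ELU has the largest exponent that Assumption 1 allows.

### 4.3 Compression Upper Bound

**Theorem 3 (Few neurons need to be nonlinear).** Under Assumptions 1 and 3, let $\sigma$ have type $p$, let $\lambda\in(0,1]$, and let $D\ge1$ be an integer. In every network of $\mathcal F_K$, one can replace $\sigma$ by the identity at all but at most $D$ neurons per layer so that the new output $\tilde f$ satisfies

$$\max_u|f(u)-\tilde f(u)|\le\tfrac32\nu b^2K\exp(C_1\lambda^pK)\,D^{-\lambda/4}. \tag{6}$$

The same choice of neurons works for all graphs and features satisfying Assumption 3.

**Proof Sketch for Theorem 3.** The proof has three steps.

- **Step 1.** Working backwards from the output, we build positive semidefinite matrices $P_k$. Their diagonal entries rank the neurons, and errors in layer $k$ are measured by $\|P_k^{\lambda/2}\cdot\|$.
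- **Step 2.** Complex interpolation shows that a layer barely expands this seminorm unless its slopes differ appreciably from one.
- **Step 3.** By (2), such slopes destroy squared norm. A concave potential, which is compatible with averaging over neighbors, charges the expansion to this loss.

### 4.4 Lower Bounds

Say that *$m$ labels are insufficient for accuracy $\varepsilon$* if there is a regular graph, with the standard filter, features of norm at most one and $B=1$, that has the following property. For every learning algorithm using at most $m$ examples, some distribution labelled exactly by a member of $\mathcal F_K$ forces expected risk at least $\varepsilon$ under the smooth loss

$$\ell(\hat y,y)=\frac{(\hat y-y)^2}{1+(\hat y-y)^2}. \tag{7}$$

Applying this to an algorithm that returns a member of $\mathcal F_K$ with zero training error gives $\mathrm{Gap}(K,m')\ge\varepsilon$ for all $m'\le m$.

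**Theorem 4.** Let $\sigma$ be ELU with $p=3$, or tanh with $p=4$. Let $n,\beta,M\ge1$ and $S\ge8$ be integers.

1. At every depth, $M/2$ labels are insufficient for accuracy $1/(80M)$.
2. For ELU and $K>88n^3$, $2^{n-1}$ labels are insufficient for accuracy $1/80$.
3. If $K\ge200\beta(nS)^{p/2}$, then $2^{n\beta-1}$ labels are insufficient for accuracy $(2e^{8n/S})^{-4\beta}/(180K^2)$.

In parts 1 and 2, and in part 3 with $\beta=1$, the graph may be taken edgeless.

In parts 2 and 3, the network merges exponentially many orthogonal features into one direction, two at a time. Each merger consumes some norm. In part 3 the graph delivers a fresh supply of norm $\beta$ times.

## 5. Theoretical Implications

### 5.1 The Effect of Message Passing

Let $m_0^*$ be defined as $m^*$, but with $g=\mathbf I$. This is the case of an ordinary feedforward network.

**Theorem 5.** Under the hypotheses of (3),

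$$\log m_0^*(K,\varepsilon)\asymp\log\frac1\varepsilon+K^{1/p}\Big(\log\frac1\varepsilon\Big)^{1/2}.$$

For ELU at accuracy $\exp(-K^{2/3})$, an ordinary network thus needs $\exp(\Theta(K^{2/3}))$ labels, whereas a GCN needs $\exp(\Theta(K^{7/9}))$. A filter that only averages can increase the worst-case sample complexity superpolynomially.

### 5.2 Extension to GCNII

With residual weight $a\in(0,1)$, a GCNII layer [4] has the form

$$\mathbf X^{(k)}=\sigma\Big(\big((1-a)g\mathbf X^{(k-1)}+a\mathbf X^{(0)}\big)\mathbf W^{(k)}\Big),$$

where the identity mapping of [4] is included in $\mathbf W^{(k)}$. It was suggested in [1] that such connections could reduce the generalization gap.

**Theorem 6.** Under Assumptions 1 and 2, let $\sigma$ have type $p$. Suppose that $\|\mathbf W^{(k)}\|\le1$, and that some $\phi\in(0,b]^{\mathcal V}$ satisfies $|g|\phi\le\phi$ and $\phi(u)\ge\|\mathbf x_u\|$. For $\varepsilon\le1/2$ and every depth, the expected uniform gap of GCNII over all widths is at most $\varepsilon$ once

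$$m\ge(a\varepsilon)^{-Ca^{-1/p}}.$$

## 6. Conclusion and Further Remarks

Depth has a statistical cost that the product of norms does not capture. The activation determines its exponent in $K$, and message passing changes its exponent in $\log(1/\varepsilon)$.

These are worst-case results. The hard instances use very wide networks and specially chosen distributions. They show that every algorithm has a large training error or a large gap, but do not say which occurs for SGD. The exponent $1/16$ in (5) is not optimized. At fixed accuracy, a factor $(\log K)^{2/3}$ remains open for ELU, and we prove no matching lower bound for tanh.

## Appendix: Preliminaries

We use two standard results.

- **Hansen's inequality [21].** If $P\succeq0$, $\|W\|\le1$ and $0<\lambda\le1$, then $W^\top P^\lambda W\preceq(W^\top PW)^\lambda$. Rectangular $W$ are covered by padding with zeros.
- **The three-lines theorem.** Let $F$ be a bounded continuous matrix function on $0\le\operatorname{Re}\zeta\le1$, analytic inside. If $\|F\|\le1$ on $\operatorname{Re}\zeta=0$ and $\|F\|\le H$ on $\operatorname{Re}\zeta=1$, then $\|F(\lambda)\|\le H^\lambda$ for $0\le\lambda\le1$.

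**Proof of Lemma 1.** Let $t>0$ and $s=1-\sigma'(t)$, so that $s\le\nu t$. The function $1-\sigma'$ is nonnegative and $\nu$-Lipschitz. Hence

$$t-\sigma(t)=\int_0^t(1-\sigma')\ge\frac{s^2}{2\nu},\qquad t+\sigma(t)\ge t\ge\frac s\nu.$$

Multiplying gives the first claim for $t>0$. For $t<0$, apply the argument to $-\sigma(-\cdot)$.

For tanh, put $w=|\tanh t|$. Then $1-\sigma'(t)=w^2$ and $|t|\ge w+w^3/3$, so $t^2-w^2\ge2w^4/3$. ∎

**Normalized networks.** Let $h_k(u)$ be row $u$ of $\mathbf X^{(k)}$, written as a column and divided by $\phi_k(u)$. Put

$$W_k=\frac{\mathbf W^{(k)\top}}B,\qquad G_k(u,v)=\frac{Bg_{uv}\phi_{k-1}(v)}{\phi_k(u)},\qquad\sigma_{k,u}(t)=\frac{\sigma(\phi_k(u)t)}{\phi_k(u)}.$$

Then $f(u)=\phi_K(u)h_K(u)$, and (1) becomes the case $a=0$ of

$$z_k(u)=W_k\Big(\sum_vG_k(u,v)h_{k-1}(v)+a\,h_0(u)\Big),\qquad h_k(u)=\sigma_{k,u}(z_k(u)), \tag{8}$$

where

$$\|W_k\|\le1,\qquad\|h_0(u)\|\le1,\qquad\sum_v|G_k(u,v)|\le1-a.$$

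Each $\sigma_{k,u}$ satisfies Assumption 1 with constant $\nu b$, and satisfies (2) with constant $\kappa_*=\kappa b^2$. All states and preactivations have norm at most one.

The networks of Theorem 6 also have the form (8), with $\phi_k=\phi$ and $G_k(u,v)=(1-a)g_{uv}\phi(v)/\phi(u)$. We prove (5) and (6) for all networks (8).

## Appendix A: Proof of Theorem 3

Fix $\tau>0$. For a real matrix $P\succeq0$, define

$$\Lambda(P)=\operatorname{diag}(\|Pe_j\|)_j,\qquad P^\sharp=P+\tau\Lambda(P).$$

Since $\|\Lambda(P)\|_F=\|P\|_F$, we have $\|P^\sharp\|_F\le(1+\tau)\|P\|_F$.

**Lemma 2.** For every vector $s$ with entries in $[0,1]$, every $\lambda\in(0,1]$ and every $x$,

$$\|P^{\lambda/2}(I-\operatorname{diag}s)x\|\le\Big(1+\frac{4\lambda^2\|s\|_4^2}\tau\Big)^{\lambda/2}\|(P^\sharp)^{\lambda/2}x\|.$$

*Proof.* By continuity we may assume $P\succ0$. Write $\Lambda=\Lambda(P)$ and $c_j=\|Pe_j\|$. For a complex diagonal matrix $Y=\operatorname{diag}y$,

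$$\|P^{1/2}Y\Lambda^{-1/2}\|^4\le\|\Lambda^{-1/2}Y^*PY\Lambda^{-1/2}\|_F^2=\sum_{i,j}P_{ij}^2\frac{|y_i|^2|y_j|^2}{c_ic_j}\le\sum_{i,j}P_{ij}^2\frac{|y_i|^4}{c_i^2}=\|y\|_4^4.$$

The second inequality uses the arithmetic–geometric mean inequality and the symmetry of $P$. By the triangle and Cauchy–Schwarz inequalities, every complex $x$ then satisfies

$$\|P^{1/2}(I-Y)x\|\le\|P^{1/2}x\|+\|y\|_4\|\Lambda^{1/2}x\|\le\Big(1+\frac{\|y\|_4^2}\tau\Big)^{1/2}\|(P^\sharp)^{1/2}x\|. \tag{9}$$

Put $t_j=\lambda s_j/(2-s_j)\le\lambda s_j$, and define

$$\omega_j(\zeta)=\frac{\zeta-t_j}{\zeta+t_j},\qquad F(\zeta)=P^{\zeta/2}\operatorname{diag}(\omega_j(\zeta))\,(P^\sharp)^{-\zeta/2},$$

with $\omega_j\equiv1$ when $s_j=0$. Then $\omega_j(\lambda)=1-s_j$. Imaginary powers of positive definite matrices are unitary, so $F$ is bounded on the strip.

On $\operatorname{Re}\zeta=0$ we have $|\omega_j|=1$, and hence $\|F\|=1$. On $\operatorname{Re}\zeta=1$ we have $|1-\omega_j|\le2t_j\le2\lambda s_j$, so (9) gives $\|F\|\le(1+4\lambda^2\|s\|_4^2/\tau)^{1/2}$. The three-lines theorem completes the proof. ∎

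**Step 1: choice of neurons.** Set $P_K=1$ and $P_{k-1}=W_k^\top P_k^\sharp W_k$. Then $\|P_k\|_F\le e^{\tau K}$ for every $k$. Let $J_k$ index the $D$ largest diagonal entries of $P_k$, or all of them if there are fewer. It follows that

$$(P_k)_{jj}\le e^{\tau K}D^{-1/2}\qquad(j\notin J_k). \tag{10}$$

Replace the activation by the identity outside $J_k$. Denote the new preactivations and states by $\tilde z_k,\tilde h_k$. They also have norm at most one. Define

$$\mathcal E_k(u)=\|P_k^{\lambda/2}(h_k(u)-\tilde h_k(u))\|,$$

$$q_k(u)=\|z_k(u)\|^2+\|\tilde z_k(u)\|^2-\|h_k(u)\|^2-\|\tilde h_k(u)\|^2\in[0,2].$$

Thus $q_k(u)$ is the squared norm that the two networks lose at node $u$ in layer $k$.

**Step 2: one layer.** Fix $k$ and $u$, and omit them from the notation. By the mean value theorem,

$$h-\tilde h=(I-\operatorname{diag}s)(z-\tilde z)+\iota.$$

For $j\in J$, we have $\iota_j=0$ and $s_j=1-\sigma'(\xi_j)$ with $\xi_j$ between $z_j$ and $\tilde z_j$. For $j\notin J$, we have $s_j=0$ and $\iota_j=\sigma(z_j)-z_j$.

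Smoothness gives $\|\iota\|_1\le\nu b\|z\|^2/2\le\nu b/2$. Jensen's inequality gives $\|P^{\lambda/2}e_j\|^2\le(P_{jj})^\lambda$. Therefore, by (10),

$$\|P^{\lambda/2}\iota\|\le\varepsilon_1:=\tfrac12\nu b\,e^{\tau\lambda K/2}D^{-\lambda/4}.$$

The function $Q(t)=t^2-\sigma(t)^2$ is nonnegative and is nondecreasing in $|t|$ on each half-line. Hence $Q(\xi_j)\le Q(z_j)+Q(\tilde z_j)$. Summing (2) over $j\in J$ gives $\|s\|_r^r\le\kappa_*q$. Since $r\le4$, we obtain $\|s\|_4^2\le(\kappa_*q)^{2/r}$.

Hansen's inequality gives $\|(P_k^\sharp)^{\lambda/2}W_kx\|\le\|P_{k-1}^{\lambda/2}x\|$. The residual term in (8) cancels in $z-\tilde z$. Lemma 2 now yields

$$\mathcal E_k(u)\le\Gamma_k(u)\sum_v|G_k(u,v)|\,\mathcal E_{k-1}(v)+\varepsilon_1,\qquad\Gamma_k(u)=\exp\Big(\frac{2\lambda^3(\kappa_*q_k(u))^{2/r}}\tau\Big). \tag{11}$$

**Step 3: all layers.** Choose $\tau=8\kappa_*^{2/r}\lambda^{p-1}$. Then $\log\Gamma=\lambda q^{2/3}/4$ if $p=3$, and $\log\Gamma=q/4$ if $p=4$. In both cases $\log\Gamma\le(\lambda^p+q)/4$, using Young's inequality in the first. Since $e^{q/4}\le1+q/3$ on $[0,2]$,

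$$\Gamma_k(u)\le e^{\lambda^p}\big(1+q_k(u)/3\big).$$

Define the potential $\psi_k(u)=3-\|h_k(u)\|^2-\|\tilde h_k(u)\|^2\in[1,3]$. Convexity gives

$$\|z_k(u)\|^2\le\sum_v|G_k(u,v)|\,\|h_{k-1}(v)\|^2+a,$$

and the same bound holds for $\tilde z_k$ and $\tilde h_{k-1}$. Consequently,

$$\sum_v|G_k(u,v)|\,\psi_{k-1}(v)\le3(1-a)+2a-\|z_k(u)\|^2-\|\tilde z_k(u)\|^2\le\psi_k(u)-q_k(u).$$

Moreover $(1+q/3)(\psi-q)\le\psi$, because $\psi-q\le3$. Starting from $\mathcal E_0=0$, induction in (11) therefore gives

$$\mathcal E_k(u)\le k\,e^{k\lambda^p}\varepsilon_1\,\psi_k(u).$$

Finally, $|f(u)-\tilde f(u)|\le b\,\mathcal E_K(u)$ and $\lambda^p+\tau\lambda/2=C_1\lambda^p$. This proves (6). ∎

## Appendix B: Proof of Theorem 2

**Reducing the width.** Start with the network $\tilde f$ of Theorem 3. Let $V_K=\mathbb R$, let $V_0$ be the whole feature space, and set

$$V_k=W_{k+1}^\top V_{k+1}+\operatorname{span}\{e_j:j\in J_k\}\qquad(1\le k<K).$$

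Then $\dim V_k\le KD$ for $k\ge1$. The orthogonal projection $\Pi_k$ onto $V_k$ commutes with the modified activation

$$z\mapsto z+\sum_{j\in J_k}(\sigma_{k,u}(z_j)-z_j)e_j,$$

and $\Pi_kW_k=\Pi_kW_k\Pi_{k-1}$. Thus the vectors $\Pi_k\tilde h_k$ obey a closed recursion.

Choose an orthonormal basis of $V_k$ containing the $e_j$ with $j\in J_k$, and pad with zero neurons. This shows that $\tilde f$ is computed by a *narrow network*. Each of its hidden layers has $D$ nonlinear and $KD$ linear neurons, hence width $d\le2KD$. Its preactivations have the form

$$Z_k\sum_vG_k(u,v)h_{k-1}(v)+aU_kh_0(u),\qquad\|Z_k\|,\|U_k\|\le1.$$

**Covering the narrow networks.** Fix the sampled nodes, and measure normalized outputs in the empirical $L^1$ norm. All states have norm at most one. Replacing one of the $2K$ matrices $Z$ by another contraction $Z'$ therefore changes the output by at most $\|Z-Z'\|$.

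If $Z$ is one of the matrices $Z_1,U_1,\dots,U_K$ that act on the features, the change is also at most

$$\sum_u\mu_Z(u)\,\|(Z-Z')h_0(u)\|.$$

Here $\mu_Z$ is the empirical distribution of the nodes multiplied on the right by $|G_K|\cdots|G_1|$ for $Z_1$, and by $|G_K|\cdots|G_{k+1}|$ for $U_k$. It has mass at most one and does not depend on the weights.

The matrix $\sum_u\mu_Z(u)h_0(u)h_0(u)^\top$ has trace at most one. Let $\Pi_Z$ project onto its top $dD$ eigenvectors, or onto the whole space if the dimension is smaller. The remaining eigenvalues are at most $1/(dD)$, and $\|Z\|_F^2\le d$. By Cauchy–Schwarz, replacing $Z$ by $Z\Pi_Z$ costs at most $D^{-1/2}$.

Each matrix now lies in the unit ball of a fixed normed space of dimension at most $d^2D$. That ball has a $D^{-1/2}$-net with at most $(3\sqrt D)^{d^2D}$ points. We obtain a cover of radius $4KD^{-1/2}$ whose log-cardinality is at most

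$$2Kd^2D\log(3\sqrt D)\le16K^3D^{7/2}.$$

**Conclusion.** By Massart's finite class lemma, the empirical Rademacher complexity of $\mathcal F_K$ is at most

$$\tfrac32\nu b^2Ke^{C_1\lambda^pK}D^{-\lambda/4}+4bKD^{-1/2}+b\sqrt{32K^3D^{7/2}/m}.$$

Symmetrization and contraction bound the expected gap by twice this quantity [22, Chapter 26]. Taking $D=\lceil m^{1/4}\rceil$ gives (5). Changing one example changes the uniform gap by at most $1/m$, so McDiarmid's inequality gives the high-probability statement. ∎

## Appendix C: Proof of Theorem 4

### C.1 Two reductions and a planar estimate

An *$(M,\gamma)$-detector* consists of a regular graph with the standard filter, features of norm at most one, a depth-$K$ network $f$ with $B=1$, nodes $v_1,\dots,v_M$, and $M$ distinguished feature coordinates. We require two properties.

- Coordinate $i$ vanishes within distance $K$ of $v_j$ whenever $j\ne i$.
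- Erasing coordinate $i$ from all features changes $f(v_i)$ by more than $\gamma$.

**Lemma 3.** If an $(M,\gamma)$-detector exists with $\gamma\le1$, then $M/2$ labels are insufficient for accuracy $\gamma^2/20$.

*Proof.* For $\xi\in\{0,1\}^M$, let $f_\xi$ multiply coordinate $i$ by $\xi_i$ and then apply $f$. Absorbing this projection into the first layer shows that $f_\xi\in\mathcal F_K$. The value $f_\xi(v_i)$ depends only on $\xi_i$, and its two possible values differ by more than $\gamma$.

Draw $\xi$ uniformly, sample uniformly from the $v_i$, and label by $f_\xi$. A test node is unseen with probability at least $1/2$, and then its bit is independent of the training data. In that case the prediction misses by at least $\gamma/2$ with probability at least $1/2$. Such a miss costs at least $\gamma^2/5$ under (7). The average risk is thus at least $\gamma^2/20$, and some $\xi$ attains the average. ∎

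When building a detector, we may use layers that apply $\sigma$ along some orthonormal directions and the identity on their orthogonal complement. We may also insert linear contractions freely. To justify this, note that linear maps commute with aggregation, so they and all changes of basis can be absorbed into the next weight matrix.

A linear neuron can be replaced by $t$ ordinary neurons whose incoming and outgoing weights are divided by $\sqrt t$. This preserves spectral norms and computes $\sqrt t\,\sigma(z/\sqrt t)$, which tends to $z$. The strict inequality in the definition of a detector survives for large $t$. In particular, a detector can be padded to any larger depth.

Part 1 of the theorem follows at once. Give $M$ isolated nodes the features $e_i$, and compute $\sigma(\sum_jx_j/\sqrt M)$. Both activations satisfy $\sigma(t)\ge3t/4$ on $[0,1]$, so this is an $(M,1/(2\sqrt M))$-detector.

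For the other parts, let $e,e'$ be orthonormal, put $\theta=\pi/(2S)$, and define the rotating frame

$$\mathbf a_t=\cos(t\theta)e'+\sin(t\theta)e,\qquad\mathbf n_t=-\sin(t\theta)e'+\cos(t\theta)e.$$

**Lemma 4.** Let $\chi:\mathbb R\to\mathbb R$ satisfy $|\chi(y)|\le|y|$. Suppose that either $\chi\ge-\theta$ everywhere, or $\chi(y)=\omega y$ with $0\le\omega\le1/2$. Start from $x_0e'$ with $0\le x_0\le1$. For $t=1,\dots,S$, apply $\chi$ to the coordinate along $\mathbf n_t$. Then the final coordinate along $e$ exceeds $x_0-4/S$.

*Proof.* Write the state after step $t$ as $x_t\mathbf a_t+y_t\mathbf n_t$. Its norm is at most one, $y_0=0$, and

$$x_t=x_{t-1}\cos\theta+y_{t-1}\sin\theta,\qquad y_t=\chi(y_{t-1}\cos\theta-x_{t-1}\sin\theta).$$

In the first case $y_t\ge-\theta$. In the second case $|y_t|\le(|y_{t-1}|+\theta)/2$, so again $y_t\ge-\theta$. Hence $x_t\ge x_{t-1}-\frac32\theta^2$. The claim follows because $\mathbf a_S=e$ and $\frac32S\theta^2<4/S$. ∎

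We index *message coordinates* $e_i$ by binary strings $i$. In *round $l$*, they are grouped into pairs $\pi=(e,e')$ whose strings differ only in bit $l$, with that bit equal to 0 for $e$. Each pair has its own frames $(\mathbf a_{\pi,t},\mathbf n_{\pi,t})$. A round consists of $S$ steps, followed by the deletion of all coordinates $e'$. We write $\sigma^L$ for the $L$-fold iterate of $\sigma$, which takes $L$ layers.

### C.2 Part 2: constant accuracy for ELU

For $x>0$ we have $1-e^{-x}\le x/(1+x/2)$. On the negative half-line, each application of ELU therefore increases the reciprocal of the absolute value by at least $1/2$. Thus $\sigma^L\ge-2/L$ everywhere.

Take strings of length $n$, with $S=8n$ and $L=11n\ge2/\theta$. Give the isolated node $v_i$ the feature $e_i$. In step $t$ of each round, apply $\sigma^L$ along all the directions $\mathbf n_{\pi,t}$.

A state $xe$ with $x\ge0$ is unchanged by a round, because $\langle e,\mathbf n_t\rangle\ge0$. By Lemma 4, a state $xe'$ with $0\le x\le1$ becomes $x'e$ with $x'>x-1/(2n)$. After $n$ rounds, every $e_i$ has become $xe_{0\cdots0}$ with $x>1/2$.

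One more layer outputs this coordinate. An erased feature gives output zero. We have a $(2^n,1/2)$-detector of depth $88n^3+1$, and Lemma 3 applies. ∎

### C.3 Part 3: small accuracy

**The layers.** Use strings of length $n\beta$, and divide the $n\beta$ rounds into $\beta$ consecutive *stages* of $n$ rounds. For every pair $\pi$ of every round and every step $t$, add a new *control coordinate* $\mathbf c_{\pi,t}$. Put

$$z_0=(8nS)^{-1/2},\qquad L=\lceil5(2/z_0)^{p-2}\rceil.$$

In step $t$ of a round, apply $\sigma^L$ along the orthonormal directions

$$(\mathbf c_{\pi,t}\pm\mathbf n_{\pi,t})/\sqrt2$$

for all pairs $\pi$ of that round. Let $F_j$ be the map computed by stage $j$ in the absence of aggregation. A final layer applies $\sigma$ to the coordinate along $e_{0\cdots0}$. The depth is $\beta nSL+1\le200\beta(nS)^{p/2}\le K$.

We claim that

$$\omega:=(\sigma^L)'(-z_0)\in[0,1/2]. \tag{12}$$

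Both activations satisfy $|\sigma(-x)|\le x-x^{p-1}/5$ on $[0,1]$. While an iterate of $-z_0$ has absolute value above $z_0/2$, each application reduces that value by at least $(z_0/2)^{p-1}/5$. Hence $|\sigma^L(-z_0)|\le z_0/2$. On $(-\infty,0]$ both activations are convex and increasing, and so is $\sigma^L$. Thus $0\le\omega\le|\sigma^L(-z_0)|/z_0$, which proves (12).

**The controls.** For a string $i$, let $i^{(l)}$ be $i$ with its first $l$ bits set to zero. Let $\pi(i,l)$ be the pair of round $l$ containing $e_{i^{(l-1)}}$. Define

$$\mathbf c^{\,i,j}=-\frac1{\sqrt{nS}}\sum_{\substack{l\text{ in stage }j\\ i_l=1}}\ \sum_{t=1}^S\mathbf c_{\pi(i,l),t}.$$

This vector has norm at most one. Every step before stage $j$ leaves it unchanged, since all nonlinear neurons of such a step receive zero. Consider the recursion

$$y_0=\mu e_i,\qquad y_j=F_j\Big(\frac{y_{j-1}+\mathbf c^{\,i,j}}2\Big),\qquad\Phi_i(\mu)=\langle y_\beta,e_{0\cdots0}\rangle. \tag{13}$$

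At $\mu=0$, the two neurons attached to $(\pi,t)$ receive equal inputs. The state therefore never acquires a message component, and $\Phi_i(0)=0$.

Each control coordinate is used in exactly one step. In round $l$, the common input of the two neurons is thus $-z_0$ if $i_l=1$ and $\pi=\pi(i,l)$, and is zero otherwise. On the message space, the Jacobian of step $t$ is consequently the identity when $i_l=0$. When $i_l=1$, it multiplies the coordinate along $\mathbf n_{\pi(i,l),t}$ by $\omega$ and fixes the orthogonal complement.

By (12) and Lemma 4, the Jacobian of round $l$ maps $e_{i^{(l-1)}}$ to $xe_{i^{(l)}}$ with $x\ge1-4/S\ge e^{-8/S}$. Including the factor $1/2$ at each stage, we get

$$\Phi_i'(0)\ge\rho:=(2e^{8n/S})^{-\beta}.$$

Each layer is 1-Lipschitz and has a 1-Lipschitz Jacobian, so $\Phi_i'$ is $K$-Lipschitz. With $\mu=\rho/K$,

$$\Phi_i(\mu)\ge\rho\mu-\frac{K\mu^2}2=\frac{\rho^2}{2K},\qquad\sigma(\Phi_i(\mu))-\sigma(\Phi_i(0))>\frac{\rho^2}{3K}. \tag{14}$$

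**The graph.** If $\beta=1$, an isolated node with feature $(\mu e_i+\mathbf c^{\,i,1})/2$ realizes (13).

In general, take a $\Delta$-regular graph of girth greater than $2K+1$, which exists for every $\Delta\ge3$ [23]. Use one disjoint copy for each string $i$, with a root $v_i$. The ball of radius $K$ about $v_i$ is a tree. Say that a node at distance $K-k$ from the root has *height* $k$.

Mark nodes from the root outwards, leaving the root unmarked. If stage $j$ begins with layer $k$, every unmarked node of height $k$ gives the mark $j$ to $\lfloor\Delta/2\rfloor$ of its children. Descendants inherit marks. A node of height zero receives the feature $\mathbf c^{\,i,j}$ if it has mark $j$, and $\mu e_i$ if it is unmarked. All other features vanish.

Before layer $k$, a node of height $k$ and its parent both have state zero. Its aggregate in layer $k$ is therefore the average of its children's states, multiplied by a factor that tends to one as $\Delta\to\infty$. In this limit, a branch marked $j$ carries $\mathbf c^{\,i,j}$ unchanged up to the start of stage $j$. There it supplies half of the aggregate of an unmarked node.

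By induction on the height, the output at $v_i$ converges to $\sigma(\Phi_i(\mu))$. After coordinate $i$ is erased, it converges to $\sigma(\Phi_i(0))$. For large $\Delta$, (14) gives a $(2^{n\beta},\rho^2/(3K))$-detector, and Lemma 3 completes the proof. ∎

## Appendix D: Proofs of Theorems 1, 5 and 6

Let $\varepsilon\le1/2$, and write $E=\log(1/\varepsilon)$ and $E'=\log(K/\varepsilon)$.

**Proof of Theorem 1.** In (5), take $\lambda=\min\{1,(E'/K)^{1/p}\}$, so that $\lambda^pK\le E'$. The gap is at most $\varepsilon$ once $\log m\ge CE'/\lambda$, and hence once

$$\log m\ge C\big(E'+K^{1/p}(E')^{1-1/p}\big). \tag{15}$$

This gives the upper bound in (4). It also gives the upper bound in (3), where $E'\le4E/3$. The lower bound in (4) is Theorem 4(2).

For the lower bound in (3), take $\varepsilon_0$ small. Theorem 4(1) gives $\log m^*\ge cE$. Next set

$$\beta=\lfloor E/24\rfloor,\qquad n=\lfloor\tfrac18(K/E)^{1/p}\rfloor,\qquad S=8n.$$

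If $n=0$, then $K^{1/p}E^{1-1/p}\le8E$ and we are done. Otherwise the depth condition of Theorem 4(3) holds. Since $(2e)^{-4\beta}\ge\varepsilon^{1/3}$ and $K^{-2}\ge(\varepsilon/\varepsilon_0)^{2/3}$, the accuracy in that statement exceeds $\varepsilon$. Therefore

$$\log m^*\ge(n\beta-1)\log2\ge cK^{1/p}E^{1-1/p}.\qquad∎$$

**Proof of Theorem 5.** When $g=\mathbf I$, the norms of the states at each node never increase. Hence $\sum_kq_k(u)\le2$, and Hölder's inequality gives $\sum_kq_k(u)^{2/r}\le2K^{1-2/r}$.

Use (11) with $\tau=\lambda K^{-1/r}$. Since $1-1/r=2/p$,

$$e^{\tau\lambda K/2}\prod_k\Gamma_k(u)\le\exp(C_1\lambda^2K^{2/p}).$$

Unrolling (11) proves (6) with $\lambda^2K^{2/p}$ in place of $\lambda^pK$. Appendix B then gives (5) with the same replacement. The choice $\lambda=\min\{1,\sqrt{E'}K^{-1/p}\}$ proves the upper bound.

For the lower bound, Theorem 4(1) again gives $\log m_0^*\ge cE$. Set

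$$\beta=1,\qquad S=\lfloor K^{1/p}E^{-1/2}\rfloor,\qquad n=S\lfloor E/200\rfloor.$$

If $S<8$, then $K^{1/p}\sqrt E\le8E$ and we are done. Otherwise $200(nS)^{p/2}\le K$ and $(2e^{8n/S})^{-4}\ge\varepsilon^{1/3}$. Theorem 4(3) applies on an edgeless graph, with accuracy exceeding $\varepsilon$ as before. It gives $\log m_0^*\ge(n-1)\log2\ge cK^{1/p}\sqrt E$. ∎

**Proof of Theorem 6.** Let $K'=\lceil a^{-1}\log(8b/\varepsilon)\rceil$. If $K>K'$, replace $h_{K-K'}$ by $h_0$ in (8). The result is a network of the same form and of depth $K'$. Its output differs from the original by at most $2b(1-a)^{K'}\le\varepsilon/4$, so its gap differs by at most $\varepsilon/2$.

Appendices A and B cover all networks (8). We may therefore apply (15) at depth $\min\{K,K'\}$ and accuracy $\varepsilon/2$. Its right side is then at most $Ca^{-1/p}\log(1/(a\varepsilon))$. ∎
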